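# A short derivation of the closed form for Chvátal–Gomory-tier cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the formula of Glover and Sherali for the coefficients of a Chvátal–Gomory (CG)-tier cut. The proof covers the full range of their result: any real source coefficient, any real scaling parameter $d$, and any integer tier-level $p$ with $1\le p\le d$. We divide the source coefficient by $d$ once and keep the same quotient at every tier. The remainder then falls by one at each tier until it is no longer positive, and is constant afterwards. This two-case induction replaces the seven lemmas of the original derivation. It adapts to real data a textbook argument on dividing an integer into nearly equal parts. We also deduce a threshold test for the cut coefficients, and use it to recover their known monotonicity properties and the values of $d$ that produce a prescribed coefficient.

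## 1. Introduction

In this paper, we revisit the *CG-tier cuts* that Glover and Sherali [5] introduced for pure integer programs. Such a cut is obtained from an equation in nonnegative integer variables by $p$ successive rounding steps, with divisors $d,d-1,\dots,d-p+1$. The central result of [5], its Proposition 1, gives the final coefficients in closed form, so that the intermediate cuts never have to be computed. Our purpose is to prove that result directly from the definition, under the same hypotheses.

The rounding step goes back to Gomory [6] and Chvátal [2], and Glover [4] showed how a suitable choice of its parameter yields stronger cuts. Among later developments, Letchford and Lodi [8] give a procedure for strengthening CG cuts and fractional cuts. Dash and Günlük [3] apply mixed-integer rounding twice and obtain inequalities that dominate the strong fractional cuts of [8]. Aliev and Letchford [1] study iterated CG cuts, although their iteration takes multiples of a multiplier vector modulo one and is different from the tier process.

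Two earlier arguments bear directly on ours. The first is the proof in [5], which is the only proof of the general formula that we know of. It recomputes the rounded quotient at every tier and introduces two sequences of residues. Seven lemmas then locate the tier at which this quotient changes, show that it changes by exactly one, and exclude any later change. A summation finishes the proof.

The second is the discussion by Graham, Knuth and Patashnik [7, Section 3.4] of how to divide a number of objects into nearly equal groups. Their procedure is the tier recursion for positive integer data, and they explain it by observing that the quotient stays fixed while the remainder counts down to zero. We take this idea from them. With real data the remainder may step past zero, and restoring it to its usual range would change the quotient. The additional observation needed here is that it should be left negative. It then lies in $(-1,0]$, where the later rounding steps have no effect on it.

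Section 2 contains the complete derivation and uses no outside result. Section 3 treats the choice of $p$ and $d$, with proofs in the Appendix. Section 4 works through two source rows from [5], and Section 5 concludes.

## 2. Derivation of the CG-tier cuts

Consider a *source row*

$$\sum_{i=1}^n a_ix_i=a_0, \tag{1}$$

with real coefficients and nonnegative integer variables $x_i$. Call the pair $(p,d)$ *admissible* if $p$ is an integer, $d$ is real, and $1\le p\le d$. For such a pair and a real number $a$, define as in [5]

$$a^0=a,\qquad a^{k+1}=a^k-\left\lceil \frac{a^k}{d-k}\right\rceil\quad\text{for } k=0,\dots,p-1. \tag{2}$$

Superscripts denote tiers. Every divisor in (2) is at least 1. The *CG-tier cut* is

$$z+\sum_{i=1}^n a_i^px_i=a_0^p,\qquad z \text{ a nonnegative integer}. \tag{3}$$

For completeness, we recall why every solution of (1) satisfies (3). Put $z_k=a_0^k-\sum_i a_i^kx_i$, so that $z_0=0$. If $k<p$ and $z_k$ is a nonnegative integer, then (2) gives

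$$z_{k+1}=z_k+\sum_{i=1}^n\left\lceil\frac{a_i^k}{d-k}\right\rceil x_i-\left\lceil\frac{a_0^k}{d-k}\right\rceil .$$

The first two terms on the right add up to an integer that is at least $(z_k+\sum_i a_i^kx_i)/(d-k)=a_0^k/(d-k)$. Hence $z_{k+1}$ is a nonnegative integer, and by induction (3) holds with $z=z_p$.

To solve (2), divide $a$ by $d$ with a positive remainder:

$$a=md+b,\qquad m=\lceil a/d\rceil-1,\qquad 0<b\le d. \tag{4}$$

Let $r=\lceil b\rceil=\lceil a+d-\lceil a/d\rceil d\rceil$, which is the integer $r$ of [5], and write $t^+=\max\{0,t\}$. We can now state and prove the main result.

**Proposition 1** (Glover and Sherali [5]). *For every real $a$ and every admissible pair $(p,d)$,*

$$a^p=a-p\lceil a/d\rceil+(p-r)^+. \tag{5}$$

**Proof.** Put $b_k=a^k-m(d-k)$, so that $b_0=b$. Since $m$ is an integer, $\lceil a^k/(d-k)\rceil=m+\lceil b_k/(d-k)\rceil$, and (2) becomes

$$b_{k+1}=b_k-\left\lceil\frac{b_k}{d-k}\right\rceil .$$

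We claim that $b_k=b-\min\{k,r\}$ for $0\le k\le p$. This holds for $k=0$. Assume it for some $k<p$.

- If $k<r$, then $b_k=b-k$ lies in $(0,d-k]$. The ceiling is 1, so $b_{k+1}=b-(k+1)$.
- If $k\ge r$, then $b_k=b-r$ lies in $(-1,0]$. As $d-k\ge1$, the ceiling is 0, so $b_{k+1}=b-r$.

The claim follows, and therefore

$$a^p=m(d-p)+b-\min\{p,r\}=a-pm-\min\{p,r\}. \tag{6}$$

This is (5), because $m+1=\lceil a/d\rceil$ and $\min\{p,r\}=p-(p-r)^+$. ∎

The argument does not depend on the sign of $a$. It also includes the case $d=p$, since it never divides by $d-p$.

Let $r_i$ be the value of $r$ for the coefficient $a_i$. Subtracting (3) from (1), using (5) and $z\ge0$, and dividing by $p$, we obtain the cut in the inequality form given in [5]:

$$\sum_{i=1}^n\Big(\lceil a_i/d\rceil-(1-r_i/p)^+\Big)x_i\ \ge\ \lceil a_0/d\rceil-(1-r_0/p)^+ .$$

## 3. The determination of parameters

Glover and Sherali select $p$ and $d$ by studying how a cut coefficient varies with them and when it takes a prescribed value. Both questions can be answered by one test. We write $a^p(d)$ when the scaling parameter needs to be shown. By (2), $a-a^p$ is always an integer, so we compare $a^p$ only with numbers that differ from $a$ by an integer.

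**Proposition 2.** *Let $(p,d)$ be admissible, and let $a$ and $y$ be real numbers with $a-y$ an integer. Then $a^p\ge y$ if and only if some integer $j$ satisfies*

$$pj\le a-y\qquad\text{and}\qquad (d-p)j\ge y. \tag{7}$$

*When such a $j$ exists, it can be chosen from $\{m,m+1\}$, with $m$ as in (4). Moreover,*

$$a^p\ge y\iff (d-p)\left\lfloor\frac{a-y}{p}\right\rfloor\ge y. \tag{8}$$

**Proof.** Given in the Appendix.

In (7), one inequality involves the parameters only through $p$, and the other only through $d-p$. This leads to a single comparison that contains both Proposition 5 of [5] and the monotonicity assertion in Proposition 2 of [5].

**Proposition 3.** *Let $(p,d)$ and $(p',d')$ be admissible, with $p'\ge p$ and $d'-p'\le d-p$. Then*

(i) *$a^{p'}(d')\le a^p(d)$ if $a>0$;*

(ii) *$a^{p'}(d')\ge a^p(d)$ if $a\le0$.*

*In particular, for fixed $p$, the coefficient $a^p(d)$ is nondecreasing in $d\ge p$ if $a>0$, and nonincreasing if $a\le 0$. Its extreme values are*

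$$a^p(d)=\begin{cases}a-\lceil a\rceil&\text{if } d=p,\\ a-\min\{p,\lceil a\rceil\}&\text{if } a>0\text{ and } d\ge\max\{p,a\},\\ a&\text{if } a\le0\text{ and } d\ge p-a.\end{cases} \tag{9}$$

**Proof.** Given in the Appendix.

Applying (8) at $y$ and at $y+1$ identifies the scaling parameters for which $a^p=y$. Following [5], put

$$\alpha=\lceil (a-y)/p\rceil-1,\qquad \delta=p(\alpha+1)-(a-y).$$

**Proposition 4.** *Let $(p,d)$ be admissible and let $a-y$ be an integer. Then $a^p=y$ if and only if*

$$(d-p)\alpha<y+1\qquad\text{and}\qquad\begin{cases}(d-p)\alpha\ge y&\text{if }\delta>0,\\ d(\alpha+1)\ge a&\text{if }\delta=0.\end{cases}$$

**Proof.** Given in the Appendix.

These are the conditions reached at the end of the proof of Proposition 3 in [5]. Each is linear in $d$. When the coefficient of $d$ in a condition vanishes, that condition remains as a restriction on $y$.

## 4. Numerical examples

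We begin with the row

$$s+3x_1+7x_2=26,$$

which [5] takes from Ben-Israel and Charnes. Suppose that we want a cut with $p=2$ and right-hand side $y=10$. Then $\alpha=7$ and $\delta=0$, so Proposition 4 requires $7(d-2)<11$ and $8d\ge26$. Thus $13/4\le d<25/7$. For $d=3.5$, formula (6) gives the following values.

| $a$ | $m$ | $b$ | $r$ | $a^p$ |
|---|---|---|---|---|
| 1 | 0 | 1 | 1 | 0 |
| 3 | 0 | 3 | 3 | 1 |
| 7 | 1 | 3.5 | 4 | 3 |
| 26 | 7 | 1.5 | 2 | 10 |

The cut is $z+x_1+3x_2=10$, in agreement with [5].

A second row from [5],

$$s+31.2x_1-7.6x_2=13.4,$$

shows a remainder stepping past zero. Take $p=7$ and $d=7.35$. For $a=31.2$ we have $m=4$, $b=1.8$ and $r=2$, and the recursion runs as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $d-k$ | 7.35 | 6.35 | 5.35 | 4.35 | 3.35 | 2.35 | 1.35 | 0.35 |
| $a^k$ | 31.2 | 26.2 | 21.2 | 17.2 | 13.2 | 9.2 | 5.2 | 1.2 |
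| $b_k$ | 1.8 | 0.8 | −0.2 | −0.2 | −0.2 | −0.2 | −0.2 | −0.2 |

The last row displays the two cases in the proof of Proposition 1. For the coefficients $1$, $-7.6$ and $13.4$, the pairs $(m,r)$ are $(0,1)$, $(-2,8)$ and $(1,7)$. Hence (6) yields $z+1.2x_1-0.6x_2=-0.6$, again as in [5].

## 5. Summary and conclusions

We have derived the Glover–Sherali formula, for all real coefficients and all admissible parameters, from one division with remainder and one induction. With the quotient held fixed, each tier subtracts either 1 or 0 from the remainder, and the integer $r$ is the number of unit steps needed to make the remainder nonpositive. The formula in turn gives the threshold test of Proposition 2, from which the monotonicity properties and the conditions for a prescribed coefficient follow in a few lines.

## Appendix

**Proof of Proposition 2.** By (6), $a-a^p=\min\{p(m+1),\,pm+r\}$, and by (4), $pm+r=\lceil a-(d-p)m\rceil$. Since $a-y$ is an integer, $a^p\ge y$ holds exactly when

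$$p(m+1)\le a-y\qquad\text{or}\qquad (d-p)m\ge y. \tag{10}$$

The two inequalities in (7) can be written as $pj+y\le a$ and $pj+y\le dj$. Because $dm<a\le d(m+1)$, the first alternative in (10) gives both of them for $j=m+1$, and the second gives both for $j=m$.

Conversely, let an integer $j$ satisfy (7). If $j\ge m+1$, the first alternative in (10) holds. If $j\le m$, the second holds, since $d-p\ge0$.

Finally, the largest integer satisfying the first inequality in (7) is $\lfloor(a-y)/p\rfloor$. As $d-p\ge0$, the system (7) has an integer solution exactly when this integer satisfies the second inequality. This proves (8). ∎

**Proof of Proposition 3.** For (i), take $y=a^{p'}(d')$. Since $a>0$, Proposition 2 supplies an integer $j\ge\lceil a/d'\rceil-1\ge0$ satisfying (7) for $(p',d')$. Then $pj\le p'j$ and $(d-p)j\ge(d'-p')j$. So $j$ also satisfies (7) for $(p,d)$, and $a^p(d)\ge y$.

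For (ii), take $y=a^p(d)$. Since $a\le0$, Proposition 2 supplies an integer $j\le\lceil a/d\rceil\le0$ satisfying (7) for $(p,d)$. Then $p'j\le pj$ and $(d'-p')j\ge(d-p)j$. So $j$ also satisfies (7) for $(p',d')$, and $a^{p'}(d')\ge y$.

Monotonicity in $d$ is the case $p'=p$. The values in (9) follow from (6):

- If $d=p$, then $r\le p$ and $pm+r=\lceil a\rceil$.
- If $0<a\le d$, then $m=0$ and $r=\lceil a\rceil$.
- If $a\le0$ and $d\ge p-a$, then $m=-1$ and $r=\lceil a+d\rceil\ge p$. ∎

**Proof of Proposition 4.** Since $a^p-y$ is an integer, $a^p=y$ exactly when $a^p\ge y$ holds and $a^p\ge y+1$ fails. We have $a-y=p(\alpha+1)-\delta$, where $\delta$ is an integer and $0\le\delta\le p-1$. Hence $\lfloor(a-y-1)/p\rfloor=\alpha$, and by (8), $a^p\ge y+1$ fails exactly when $(d-p)\alpha<y+1$.

If $\delta>0$, then $\lfloor(a-y)/p\rfloor=\alpha$, so $a^p\ge y$ is equivalent to $(d-p)\alpha\ge y$. If $\delta=0$, then $a-y=p(\alpha+1)$, so $a^p\ge y$ is equivalent to $(d-p)(\alpha+1)\ge y$, that is, to $d(\alpha+1)\ge a$. ∎
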